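\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,noend,noline,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\textsf{TS-PCA}}
\newcommand{\ppca}{\textsf{PPCA}}
\newcommand{\eps}{\epsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qa}{q_{\mathrm{A}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\| #1\|}

\title{Sharp Thresholds for Differentially-Private Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many points in the unit ball of $\R^d$ does an $\eps$-differentially private algorithm need in order to reach correlation $\rho$ with the top principal component, when the eigengap is $\Delta$? Chaudhuri, Sarwate and Sinha found the scaling $d/(\eps\Delta)$, and later work gives the right order as $\rho\to1$. We determine the leading constant in high dimension. For every $\rho\le0.996$ the answer is $(1+o(1))\frac{d}{2\eps\Delta}\log\frac1{1-\rho^2}$, and as $\rho\to1$ it is $(0.2011\ldots+o(1))\frac{d}{\eps\Delta\sqrt{1-\rho^2}}$. In between, our bounds differ by a factor below $1.094$. The same formulas hold for the top-$k$ subspace. Our algorithm uses the individual data points, and we prove that it must: any algorithm that sees only the second moment matrix needs at least $2.48$ times as many points, and polynomially more for some correlations $\rho=o(1)$.
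\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes $n$ points in $\R^d$ by the span of the top $k$ eigenvectors of their second moment matrix $A$. When the points describe people, this subspace can reveal information about them. Differential privacy \cite{DMNS} limits the disclosure through a parameter $\eps$, and the basic quantitative question is how much data is needed for an output that is both private and accurate.

Chaudhuri, Sarwate and Sinha \cite{CSS} studied this question for $k=1$. Their main theorem says that \ppca, an exponential mechanism, reaches correlation $\rho$ with the top eigenvector with probability $1-\eta$ once
\begin{equation}\label{eq:css}
n>\frac{d}{\eps\Delta(1-\rho)}\left(\frac{4\log(1/\eta)}{d}+2\log\frac{8\lambda_1}{(1-\rho^2)\Delta}\right),
\end{equation}
where $\lambda_1$ is the top eigenvalue and $\Delta$ is the eigengap. For $\rho$ near $1$ they proved a lower bound of order $d/(\eps\Delta\sqrt{1-\rho})$. An upper bound of that order now follows from the covariance estimators of \cite{dN,dNM}.

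This paper identifies the threshold itself. We give a new algorithm, \alg, together with lower bounds which show that in high dimension the sample complexity is asymptotic to
\[
\frac{d}{2\eps\Delta}\log\frac1{1-\rho^2}\quad\text{if }\rho\le0.996,
\qquad\qquad
\frac{\kappa\,d}{2\eps\Delta\sqrt{1-\rho^2}}\quad\text{if }\rho\to1,
\]
where $\kappa=\max_{q>0}\frac{\log(1+q^2)}{2q}=0.40237\ldots$. Both formulas hold for the top-$k$ subspace, with $\rho$ the cosine of the largest principal angle.

No sharper analysis of the algorithms just mentioned could give these bounds. Those algorithms are \emph{oblivious}: they see the data only through $A$. We show that every oblivious algorithm needs $(1-o(1))\frac{d}{\eps\Delta}\frac{\rho}{\sqrt{1-\rho^2}}$ points. This exceeds the optimum by a factor of at least $2.48$ for every $\rho$, and by about $2/\rho$ for small $\rho$. For example, correlation $d^{-1/6}$ is attainable with $\Theta(d^{2/3})$ points, whereas an oblivious algorithm needs $\Omega(d^{5/6})$. Thus $A$ determines the answer to PCA, but it does not contain everything that is useful for releasing that answer privately.

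The algorithm rests on two ideas. A private algorithm must give weight to the likely outputs of all data sets near its input, so the total volume of those outputs should be small. Suppose that each data set may output anything within angle $\theta$ of its eigenvector, and that changing a few points turns the eigenvector by $\varphi$. The outputs then fill a cap of radius $\theta+\varphi$. Our first idea is to let a data set output only those directions whose error is nearly orthogonal to its own points, suitably reweighted. In high dimension this discards little of the cap, but the two angles now combine by the spherical law of Pythagoras, giving radius $\arccos(\cos\theta\cos\varphi)$. Our second idea is a penalty with two slopes, which removes the factor of two that the exponential mechanism usually spends on its normalizing constant.

The results have three limitations. For fixed $\rho$ between $0.996$ and $1$ our bounds agree only within a factor $1.094$. The dimension must be large compared with $k$, $1/\rho$ and $\log n$, whereas \eqref{eq:css} holds in every dimension. Finally, we do not have a polynomial-time implementation of \alg.

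\subsection*{Related Work}

After \cite{CSS}, the exponential mechanism \cite{MT} was used for low-rank approximation by Kapralov and Talwar \cite{KT} and for covariance estimation by Amin et al.\ \cite{Amin}. The best previous bound we know for our problem comes from d'Orsi and Novikov \cite{dN} and d'Orsi, Novikov and McKelvie \cite{dNM}. They release $A$ with spectral error $O(d/(\eps n))$, so by the Davis--Kahan theorem \cite{DK}, $O(d/(\eps\Delta\sqrt{1-\rho^2}))$ points suffice. All of these algorithms are oblivious. Yun and Dudeja \cite{YD} compute the exact high-dimensional utility and privacy loss of \ppca; they analyze that one mechanism, while we optimize over all mechanisms. Results under approximate privacy \cite{DTTZ} or for randomly sampled data \cite{LKJO,CXZ,DS} concern different models.

Scoring an output by the number of points that must change to justify it is the inverse sensitivity method of Asi and Duchi \cite{AD}. Its analysis through volume ratios appears in \cite{HKMN,AUZ}. Extending a mechanism from good inputs to all inputs costs a factor of two in the general theorem of Borgs et al.\ \cite{BCSZ}, and Chen, Sridharan and Steurer \cite{CSSt} give an extension lemma that mixes with a reference distribution. What we add to this line is the restricted output set, the sharp bound on its volume growth, and the two-slope penalty. The volume bound uses Maurey's sampling argument \cite{Pisier}, whose counterpart in privacy goes back to \cite{BLR}, and a variant of the $\sin2\Theta$ theorem of \cite{DK}.

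Parts (a) and (b) of our general lower bound are packing bounds in the manner of Hardt and Talwar \cite{HT}. They use the data sets of \cite{CSS}, with the constants tracked. Part (c) uses many independent blocks and gives a larger constant as $\rho\to1$. Oblivious mechanisms are known to suffice for a single count \cite{GS}, and Schmutte and Yoder \cite{SY} show that they can be suboptimal in Bayesian problems with non-binary data. We know of no earlier separation for PCA.

\section{Preliminaries}

A data set is a list $\D=(x_1,\dots,x_n)$ of vectors in $\R^d$ with $\norm{x_i}\le1$. We write $M=\sum_ix_ix_i^T$ and $A=M/n$. Eigenvalues are listed in decreasing order, $\Delta_k=\lambda_k(A)-\lambda_{k+1}(A)$ is the eigengap, and $V_k(A)$ is the top-$k$ eigenspace. For matrices, $\norm{\cdot}$ is the operator norm and $\ip{\cdot}{\cdot}$ is the trace inner product. Logarithms are natural.

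We identify a subspace with any matrix whose columns are an orthonormal basis of it. The cosines of the principal angles between $V$ and $U$ are the singular values of $V^TU$. The largest principal angle $\angle(V,U)$ is a metric on $k$-dimensional subspaces, and $\mu$ denotes the uniform probability measure on these subspaces. The utility of an output $\hat V$ is
\[
\qa(\hat V)=\cos\angle(\hat V,V_k(A)).
\]
For $k=1$ this is the correlation $|\ip{\hat v_1}{v_1}|$ used in \cite{CSS}.

\begin{definition}
An algorithm $\mathcal A$ is $\eps$-differentially private if $\Pr(\mathcal A(\D)\in\mathcal S)\le e^{\eps}\Pr(\mathcal A(\D')\in\mathcal S)$ for every measurable $\mathcal S$ and all $\D,\D'$ that differ in one point.
\end{definition}

\begin{definition}
An algorithm is $(\rho,\eta)$-close at gap $\Delta$ if its output satisfies $\Pr(\qa(\hat V)\ge\rho)\ge1-\eta$ on every data set with $\Delta_k\ge\Delta$. The sample complexity $n^*$ is the least $n\ge k$ for which an $\eps$-differentially private algorithm with this property exists.
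\end{definition}

Throughout, $d\ge k+2$, $0<\rho<1$ and $0<\eta\le1/2$. We put $\theta=\arccos\rho$ and $\omega=\cot\theta=\rho/\sqrt{1-\rho^2}$. Our upper bound is expressed by the functions
\[
\psi(\varphi)=\begin{cases}\sin2\varphi,&0\le\varphi\le\pi/4,\\ 1,&\pi/4\le\varphi\le\pi/2,\end{cases}
\qquad\quad
\Psi(\omega)=\sup_{0<\varphi\le\pi/2}\frac{\log(1+\omega^2\sin^2\varphi)}{2\psi(\varphi)}.
\]
Roughly, turning an eigenvector by $\varphi$ takes $n\Delta\psi(\varphi)$ new points and multiplies the volume of likely outputs by $(1+\omega^2\sin^2\varphi)^{d/2}$. The following facts are proved in Appendix~\ref{app:psi}.

\begin{lemma}\label{lem:psi}
Let $\omega=\cot\theta$ with $0<\theta<\pi/2$.
\begin{enumerate}
\item[(a)] $\Psi(a\omega)\le a^2\Psi(\omega)$ for $a\ge1$.
\item[(b)] $\cos^2\theta/(5\sin\theta)\le\Psi(\omega)\le\kappa\omega$.
\item[(c)] $\Psi(\omega)=\log(1/\sin\theta)$ if $\omega^2\le125$, and in particular if $\cos\theta\le0.996$.
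\item[(d)] $\Psi(\omega)=(1+o(1))\kappa\omega/2$ as $\omega\to\infty$.
\item[(e)] If $\omega^2\ge125$, then $\Psi(\omega)\le e\kappa\,\max\{\log(\omega\sin\varphi)/\psi(\varphi):\ \omega\sin\varphi\ge e\}$.
\end{enumerate}
\end{lemma}

\section{Algorithms and results}

\subsection{Oblivious algorithms}

An algorithm is \emph{oblivious} if its output distribution depends on the data only through $A$. This class contains \ppca, every method that adds noise to $A$ and post-processes the result, and every noisy power method run on $A$. We write $n^{\mathrm{obl}}$ for the sample complexity when only oblivious algorithms are allowed.

\subsection{The typical-set mechanism}

Fix a slack $\zeta\in(0,1/60]$. Define $\theta_1<\theta$ by $\cot\theta_1=\omega_1=(1+\zeta)\omega$, and let $c=\cos\theta_1$ and $s=\sin\theta_1$. Note that $c\ge\rho$. Let $\beta$ be the $\mu$-measure of a ball of radius $\theta_1$, and set
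\begin{equation}\label{eq:params}
g=(1+15\zeta)\frac{d\,\Psi(\omega)}{\eps},\qquad
\xi=\frac{\zeta^2\rho}{15k^{3/2}},\qquad
m=\lceil\xi^{-2}\rceil,\qquad
t_1=\frac{\zeta^2\rho sg}{3}.
\end{equation}
None of these quantities depends on the data or on $\Delta$.

Let $\D'=(x_1',\dots,x_n')$ be a data set whose matrix $M'$ has eigenvalues $\lambda_j'$, orthonormal eigenvectors $u_j'$ and top-$k$ eigenspace $U'$. Call $\D'$ \emph{gapped} if $\lambda_k'-\lambda_{k+1}'\ge g$. For a gapped $\D'$ define the rescaled resolvents
\[
R_h=\sum_{j>k}\frac{\zeta g}{\lambda'_{k+1}+\zeta g/h-\lambda_j'}\;u_j'u_j'^T,\qquad 0<h\le1,
\]
and the \emph{typical set}
\[
\T(\D')=\Big\{V:\ \angle(V,U')\le\theta_1,\ \ \norm{V^TR_{j/m}x_i'}\le\xi s\ \text{ for all }1\le i\le n,\ 1\le j\le m\Big\}.
\]
If $\D'$ is not gapped, $\T(\D')$ is empty. The score of an output $V$ on input $\D$ is
\[
\ell(\D,V)=\min\{\,|\{i:x_i\ne x_i'\}|\ :\ V\in\T(\D')\,\},
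\]
with $\min\emptyset=\infty$. Changing one point of $\D$ changes a finite score by at most $1$ and leaves an infinite score infinite. The relation $V\in\T(\D')$ defines a compact set of pairs, so each set $\{V:\ell(\D,V)\le t\}$ is compact. The penalty is
\[
J(t)=3\zeta\eps t+(1-7\zeta)\eps\max\{t-t_1,0\}.
\]

\begin{algorithm}[h]
\SetKwInput{Input}{inputs}
\SetKwInput{Output}{outputs}
\caption{Algorithm \alg\ (typical-set mechanism)}
\Input{data set $\D$, privacy parameter $\eps$, dimension $k$, targets $\rho$ and $\eta$, slack $\zeta$}
\Output{a $k$-dimensional subspace $\hat V$}
Set $F_\D(V)=\eta\beta/4+\exp(-J(\ell(\D,V)))$ and $Z_\D=\int F_\D\,d\mu$\;
Sample $\hat V$ with density $F_\D/Z_\D$ with respect to $\mu$\;
\end{algorithm}

\subsection{Main results}

The guarantees for \alg\ assume that
\begin{equation}\label{eq:dim}
d\ \ge\ C\,\frac{k^4}{\zeta^7\rho^5}\left(\eps+\log\frac{nd}{\eta(1-\rho)}\right)
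\end{equation}
for a sufficiently large absolute constant $C$. This condition involves only public parameters.

\begin{theorem}\label{thm:priv}
Under \eqref{eq:dim}, \alg\ is $\eps$-differentially private.
\end{theorem}

\begin{theorem}[Sample complexity of \alg]\label{thm:upper}
Under \eqref{eq:dim}, \alg\ is $(\rho,\eta)$-close at gap $\Delta$ whenever
\[
n\ \ge\ (1+15\zeta)\,\frac{d}{\eps\Delta}\,\Psi(\omega).
\]
\end{theorem}

The next theorem applies to all private algorithms. Its hypothesis $k\Delta\le1/2$ is the one made in \cite{CSS} when $k=1$. Every data set has $k\Delta_k\le1$.

\begin{theorem}[Sample complexity lower bound]\label{thm:lower}
Let $k\Delta\le1/2$ and $n\ge k$. Suppose that an $\eps$-differentially private algorithm is $(\rho,\eta)$-close at gap $\Delta$.
\begin{enumerate}
\item[(a)] We have $\ \eps(n\Delta+1)+\log2\ge(d-k-1)\log(1/\sin\theta)$.
\item[(b)] If $n\ge4(k+1)$ and $\theta<\varphi\le\pi/4$, then
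\[
\eps(n\Delta\sin2\varphi+1)+\log2\ \ge\ (d-k-1)\log\frac{\sin\varphi}{\sin\theta}.
\]
\item[(c)] Let $1\le L<d-k$ be an integer, and let $q>0$ and $\varphi\in(0,\pi/2)$ satisfy $\sin^2\varphi=(1+Lq^2)\sin^2\theta$. If $n\ge4(k+L)$ and $\sqrt L\tan\varphi\le1/4$, then
\[
\eps\left(\frac{2n\Delta\tan\varphi}{\sqrt L}+1\right)+\log(2L)\ \ge\ \frac{d-k-L}{2}\log(1+q^2).
\]
\end{enumerate}
\end{theorem}

Oblivious algorithms obey a stronger bound.

\begin{theorem}[Sample complexity lower bound for oblivious algorithms]\label{thm:obl}
In the setting of Theorem~\ref{thm:lower}, suppose that the algorithm is oblivious and $n\ge4(k+1)$. Then for $0<h<\pi/2-\theta$,
\[
\eps(n\Delta h+2)+\log2\ \ge\ (d-k-1)\,h\cot(\theta+h).
\]
\end{theorem}

Combining these theorems gives our main result. In it, every parameter may vary with $d$.

\begin{theorem}[Sharp thresholds]\label{thm:main}
Let $d\to\infty$ with $k\Delta\le1/2$ and
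\begin{equation}\label{eq:regular}
\frac{k^4}{\rho^5}\left(\eps+\log\frac{d}{\eps\Delta\eta(1-\rho)}\right)=o(d).
\end{equation}
\begin{enumerate}
\item[(a)] If $\rho\le0.996$, then $\displaystyle n^*=(1+o(1))\frac{d}{2\eps\Delta}\log\frac1{1-\rho^2}$.
\item[(b)] If $\rho\to1$, then $\displaystyle n^*=(1+o(1))\frac{\kappa\,d}{2\eps\Delta\sqrt{1-\rho^2}}$.
\item[(c)] In all cases, $\displaystyle\frac{1-o(1)}{e\kappa}\cdot\frac{d\,\Psi(\omega)}{\eps\Delta}\le n^*\le(1+o(1))\frac{d\,\Psi(\omega)}{\eps\Delta}$, where $e\kappa<1.094$.
\item[(d)] In all cases, $\displaystyle n^{\mathrm{obl}}\ge(1-o(1))\frac{d\,\omega}{\eps\Delta}\ge\frac{1-o(1)}{\kappa}\,n^*$, where $1/\kappa>2.48$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:regular} holds whenever the other parameters are fixed. For fixed $k$ and $\rho$ bounded away from $0$, it allows each of $\eps$, $\Delta$, $\eta$ and $1-\rho$ to be as small as $e^{-o(d)}$.

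\section{Analysis of \alg}

Both privacy and utility follow from a bound on the measure of the level sets of $\ell$. Write $\Psi_1=\Psi(\omega_1)$ and $K=(n+1)^m(4d/s^2)^{k^2}$. By Lemma~\ref{lem:psi}(b),
\begin{equation}\label{eq:psi1}
\Psi_1\ge\frac{c^2}{5s}.
\end{equation}
We have $m\le226k^3\zeta^{-4}\rho^{-2}$ and $s^2\ge(1-\rho)/2$. So for large $C$, condition \eqref{eq:dim} implies
\begin{equation}\label{eq:uses}
d\ge2k+1,\qquad
nKe^{-\zeta^3\rho^3d/15}\le\frac{\zeta\eta e^{-\eps}}{4},\qquad
2knm\,e^{-(d-k)\xi^2/(2k)}\le\frac12 .
\end{equation}
These are the only consequences of \eqref{eq:dim} that we use.

\subsection{Privacy guarantee}

The first lemma measures the cost of turning an eigenspace. It is a form of the $\sin2\Theta$ theorem that stays informative for angles above $\pi/4$.

\begin{lemma}\label{lem:turn}
Let $M'$ and $N$ be symmetric, with $\lambda_k(M')-\lambda_{k+1}(M')\ge g$. Let $U'$ be the top-$k$ eigenspace of $M'$, and let $W$ be spanned by $r$ leading eigenvectors of $N$, where $0\le r\le k$. If $r<k$, assume that $\lambda_{r+1}(N)\le\lambda_{k+1}(M')+\zeta g$. Let $\varphi_1,\dots,\varphi_r$ be the principal angles between $W$ and $U'$, and put $\varphi_j=\pi/2$ for $r<j\le k$. Then there is a symmetric matrix $T$ of rank at most $2k$, with $\norm T\le1$, such that
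\[
\ip{T}{M'-N}\ \ge\ (1-\zeta)\,g\sum_{j=1}^k\psi(\varphi_j).
\]
\end{lemma}

\begin{proof}
The singular value decomposition of $W^TU'$ gives orthonormal bases $w_1,\dots,w_r$ of $W$ and $u_1,\dots,u_k$ of $U'$ with $\ip{w_i}{u_j}=\delta_{ij}\cos\varphi_j$. Let $\mathcal E_j$ be the span of $w_j$ and $u_j$ if $j\le r$, and the span of $u_j$ if $j>r$. These spaces are mutually orthogonal. We take $T=\sum_jT_j$, where $T_j$ is supported on $\mathcal E_j$ and has norm at most $1$.

If $j>r$, let $T_j=u_ju_j^T$. Since $u_j\perp W$, we get $\ip{T_j}{M'-N}\ge\lambda_k(M')-\lambda_{r+1}(N)\ge(1-\zeta)g$. If $j\le r$ and $\varphi_j=0$, let $T_j=0$.

In the remaining case $\mathcal E_j$ is a plane. The direction in it orthogonal to $w_j$ is orthogonal to all of $W$, and $W$ is a leading invariant subspace of $N$. So the compression of $N$ to $\mathcal E_j$ is a multiple of the identity plus $b\,w_jw_j^T$, with $b\ge0$. In the same way, the compression of $M'$ is a multiple of the identity plus $b'u_ju_j^T$, with $b'\ge g$. Let $z\in\mathcal E_j$ be the unit vector at angle $\alpha=\max\{\varphi_j,\pi/4\}$ from $w_j$, on the side of $u_j$. Let $T_j=2zz^T-I_{\mathcal E_j}$, which has trace zero. Then
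\[
\ip{T_j}{M'-N}=b'\cos(2\alpha-2\varphi_j)-b\cos2\alpha\ \ge\ g\,\psi(\varphi_j),
\]
because $\cos(2\alpha-2\varphi_j)=\psi(\varphi_j)$ and $\cos2\alpha\le0$.
\end{proof}

We also need a volume comparison, which is proved in Appendix~\ref{app:vol}.

\begin{lemma}\label{lem:vol}
Let $d\ge2k+1$. For every $k$-dimensional subspace $W$ and every $Y\ge0$,
\[
\mu\big\{V:\det(I-V^TWW^TV)\le s^{2k}e^{2Y}\big\}\ \le\ (4d/s^2)^{k^2}\beta\,e^{dY}.
\]
\end{lemma}

The next lemma is the main step. It holds for every input, gapped or not.

\begin{lemma}[Growth of the level sets]\label{lem:growth}
Let $t\ge1$ be an integer, and put
\[
a=\frac{1+\zeta}{1-\zeta}\cdot\frac tg,\qquad
Y(t)=\min\Big\{\Psi_1a,\ \tfrac12\omega_1^2a^2\Big\}+\zeta\Psi_1\frac tg .
\]
Then $\mu\{V:\ell(\D,V)\le t\}\le K\beta e^{dY(t)}$ for every data set $\D$.
\end{lemma}

\begin{proof}
Put $x_0=0$ and consider the matrices
\[
N=M-\frac tm\sum_{j=1}^mx_{i_j}x_{i_j}^T,\qquad i_1,\dots,i_m\in\{0,1,\dots,n\}.
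\]
There are at most $(n+1)^m$ of them. Fix an ordered eigenbasis for each, and let $W_N$ be the span of its first $k$ vectors. By Lemma~\ref{lem:vol} it suffices to show that every $V$ with $\ell(\D,V)\le t$ satisfies
\begin{equation}\label{eq:goal}
\det(I-V^TW_NW_N^TV)\le s^{2k}e^{2Y(t)}\qquad\text{for some }N.
\end{equation}
Fix such a $V$, and a gapped $\D'$ with $V\in\T(\D')$ that differs from $\D$ on an index set $\mathcal I$ of size at most $t$.

\emph{Choice of $N$.} The matrix $t^{-1}\sum_{i\in\mathcal I}x_ix_i^T$ is a convex combination of the matrices $x_ix_i^T$, $0\le i\le n$, each of Frobenius norm at most $1$. The average of $m$ independent draws from this combination has mean squared Frobenius error at most $1/m\le\xi^2$. Hence for some $N$,
\[
M'=N+P+E,\qquad P=\sum_{i\in\mathcal I}x_i'x_i'^T,\qquad\norm E_{\mathrm F}\le\xi t.
\]
Among the first $k$ eigenvectors of $N$, let $W$ consist of the $r$ whose eigenvalues are at least $\lambda_{k+1}'+\zeta g$.

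\emph{The angles between $W$ and $U'$.} Lemma~\ref{lem:turn} applies, and its matrix $T$ satisfies $\ip{T}{P+E}\le t+\sqrt{2k}\,\xi t\le(1+\zeta)t$. Therefore $\sum_j\psi(\varphi_j)\le a$. The definition of $\Psi$ and the inequality $\sin\varphi\le\psi(\varphi)$ now give
\begin{equation}\label{eq:angles}
\frac12\sum_{j=1}^k\log(1+\omega_1^2\sin^2\varphi_j)\le\min\Big\{\Psi_1a,\ \tfrac12\omega_1^2a^2\Big\}.
\end{equation}

\emph{The error of $V$ is nearly orthogonal to $W$.} Let $Q=I-U'U'^T$, so that $\norm{V^TQ}\le s$ and $R_h=QR_h$. Each coefficient in the definition of $R_h$ has the form $h/(1+bh)$ with $b\ge0$. It is therefore at most $1$, and it is $1$-Lipschitz in $h$. Rounding $h$ up to a multiple of $1/m$ and using $V\in\T(\D')$, we get
\[
\norm{V^TR_hx_i'}\le\xi s+s/m\le2\xi s\qquad\text{for all $i$ and all }0<h\le1 .
\]
Let $w$ be a column of $W$, with eigenvalue $\lambda$, and let $h=\zeta g/(\lambda-\lambda_{k+1}')\in(0,1]$. We have $(\lambda I-M')w=-(P+E)w$. Multiplying by $R_h$ gives $\zeta g\,Qw=-R_h(P+E)w$. Hence
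\[
\zeta g\,\norm{V^TQw}\le\sum_{i\in\mathcal I}\norm{V^TR_hx_i'}+s\norm E\le3\xi st,
\]
and so $\norm{V^TQW}\le f$, where $f=3\sqrt k\,\xi st/(\zeta g)$.

\emph{The determinant.} Write $V^TW=(V^TU')(U'^TW)+V^TQW$. All singular values of $V^TU'$ are at least $c$. So for a unit vector $z\in\R^r$ we have $\norm{V^TWz}\ge c\norm{U'^TWz}-f$, which implies
\[
\norm{V^TWz}^2\ge c^2\norm{U'^TWz}^2-2cf .
\]
(If $c\norm{U'^TWz}<f$, the right side is negative.) Thus the positive semidefinite matrix $I_r-W^TVV^TW$ is dominated by a matrix with eigenvalues
\[
1-c^2\cos^2\varphi_j+2cf\ \le\ s^2(1+\omega_1^2\sin^2\varphi_j)\,e^{2cf/s^2},\qquad j\le r.
\]
For $j>r$ the right side is at least $1$. Since $W\subseteq W_N$, it follows that
\[
\det(I_k-V^TW_NW_N^TV)\le\det(I_r-W^TVV^TW)\le s^{2k}e^{2kcf/s^2}\prod_{j=1}^k(1+\omega_1^2\sin^2\varphi_j),
\]
where the middle determinant is $1$ if $r=0$. Finally, $kcf/s^2=\frac{\zeta\rho c}{5s}\cdot\frac tg\le\zeta\Psi_1\frac tg$ by \eqref{eq:params} and \eqref{eq:psi1}. Together with \eqref{eq:angles}, this proves \eqref{eq:goal}.
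\end{proof}

It follows that the steep part of the penalty carries very little weight.

\begin{lemma}\label{lem:tail}
For every data set $\D$,
\[
\tau_\D:=\int_{\ell(\D,V)>t_1}e^{-J(\ell(\D,V))}\,d\mu(V)\ \le\ \zeta e^{-\eps}\cdot\frac{\eta\beta}4 .
\]
\end{lemma}

\begin{proof}
Let $\gamma=d\Psi_1/(\eps g)$. Lemma~\ref{lem:psi}(a) gives $\gamma\le(1+\zeta)^2/(1+15\zeta)\le1$. Since $\zeta\le1/60$,
\[
\frac{(1+15\zeta)(1-7\zeta)(1-\zeta)^2}{(1+\zeta)^3}\ge(1+15\zeta)(1-12\zeta)\ge1,
\]
so $\gamma\frac{1+\zeta}{1-\zeta}\le(1-7\zeta)(1-\zeta)$. Also $(\frac{1+\zeta}{1-\zeta})^2\le\frac65$, and $\omega_1^2\le5\Psi_1/s$ by \eqref{eq:psi1}. Therefore
\[
d\,Y(t)\le\eps t\left(\min\Big\{(1-7\zeta)(1-\zeta),\ \frac{3t}{sg}\Big\}+\zeta\right).
\]
If $t\le t_1/\zeta$, then $3t/(sg)\le\zeta$ and $J(t)\ge3\zeta\eps t$. If $t\ge t_1/\zeta$, then $J(t)\ge3\zeta\eps t+(1-7\zeta)(1-\zeta)\eps t$. In both cases $J(t)-d\,Y(t)\ge\zeta\eps t$. Finite scores are integers at most $n$, so Lemma~\ref{lem:growth} gives
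\[
\tau_\D\le\sum_{t_1<t\le n}K\beta e^{dY(t)-J(t)}\le nK\beta e^{-\zeta\eps t_1}.
\]
From $\eps g\ge d\Psi_1$ and \eqref{eq:psi1} we get $\zeta\eps t_1\ge\zeta^3\rho^3d/15$. Now apply \eqref{eq:uses}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Let $\D$ and $\D'$ differ in one point. The slope of $J$ is at most $(1-4\zeta)\eps$, so $F_\D\le e^{(1-4\zeta)\eps}F_{\D'}$ everywhere.

We next compare the normalizing constants. Where $\ell(\D,V)\le t_1$, we have $J(\ell(\D',V))\ge J(\ell(\D,V))-3\zeta\eps$. Elsewhere we have $J(\ell(\D',V))\ge J(\ell(\D,V))-\eps$. Hence
\[
Z_{\D'}\le e^{3\zeta\eps}(Z_\D-\tau_\D)+e^{\eps}\tau_\D\le e^{3\zeta\eps}\big(Z_\D+(e^\eps-1)\tau_\D\big).
\]
Since $Z_\D\ge\eta\beta/4$, Lemma~\ref{lem:tail} gives $(e^\eps-1)\tau_\D\le\zeta(1-e^{-\eps})Z_\D\le\zeta\eps Z_\D$. Thus $Z_{\D'}\le e^{4\zeta\eps}Z_\D$, and $F_\D/Z_\D\le e^\eps F_{\D'}/Z_{\D'}$.
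\end{proof}

\subsection{Upper bound on utility}

We first check that the typical set keeps much of the ball.

\begin{lemma}\label{lem:typical}
If $\D'$ is gapped, then $\mu(\T(\D'))\ge\beta/2$.
\end{lemma}

\begin{proof}
Let $V$ be uniform on the ball of radius $\theta_1$ about $U'$. Let $O$ be an independent orthogonal map that fixes $U'$ pointwise and is uniformly distributed on its orthogonal complement. Then $OV$ has the same law as $V$.

Each vector $z=R_{j/m}x_i'$ is orthogonal to $U'$ and has norm at most $1$. With $Q=I-U'U'^T$ we have $\norm{(OV)^Tz}\le s\norm{\Pi O^Tz}$, where $\Pi$ projects onto the range of $QV$, a space of dimension at most $k$. If $\norm{\Pi O^Tz}>\xi$, then one of at most $k$ coordinates of $O^Tz$ exceeds $\xi/\sqrt k$ in absolute value. A coordinate of a uniform unit vector in $\R^p$ exceeds $b\ge0$ with probability at most $e^{-pb^2/2}$ \cite[Lemma 2.2]{Ball}. So each of the $nm$ constraints fails with probability at most $2ke^{-(d-k)\xi^2/(2k)}$. A union bound and \eqref{eq:uses} complete the proof.
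\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The hypothesis says that $n\Delta\ge g$, so a data set $\D$ with $\Delta_k\ge\Delta$ is gapped. The score vanishes on $\T(\D)$, so $Z_\D\ge\beta/2$ by Lemma~\ref{lem:typical}. By Lemma~\ref{lem:tail},
\[
\Pr\big(\ell(\D,\hat V)>t_1\big)\le\frac{\eta\beta/4+\tau_\D}{\beta/2}\le\eta .
\]
Suppose that $\ell(\D,\hat V)\le t_1$. Then $\angle(\hat V,U')\le\theta_1$ for some gapped $\D'$ that differs from $\D$ in at most $t_1$ points. Let $\varphi=\angle(U',V_k(A))$, and apply Lemma~\ref{lem:turn} with $N=M$ and $r=k$. Since $\ip T{M'-M}\le2t_1$,
\[
\psi(\varphi)\le\frac{2t_1}{(1-\zeta)g}\le\zeta^2\rho s<1 .
\]
Hence $\varphi<\pi/4$, and $\varphi\le\sin2\varphi\le\zeta^2\rho s$. On the other hand,
\[
\theta-\theta_1=\arctan\omega_1-\arctan\omega\ge\frac{\zeta\omega}{1+\omega_1^2}=\frac{\zeta}{1+\zeta}\,cs\ge\zeta^2\rho s .
\]
The triangle inequality gives $\angle(\hat V,V_k(A))\le\theta_1+\varphi\le\theta$.
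\end{proof}

\subsection{Lower bound on utility}\label{sec:lower}

In this subsection and the next section, let $G=n\Delta$ and fix a subspace $H\subseteq\R^d$ of dimension $d-k+1$. The output $\hat V$ meets $H$ in at least a line, so we may choose, measurably, a unit vector $\hat v\in\hat V\cap H$. This choice is still $\eps$-differentially private. If $V_k(A)$ is spanned by $H^\perp$ and a unit vector $u\in H$, then $\qa(\hat V)\ge\rho$ implies $|\ip{\hat v}u|\ge\rho$.

The following lemma says that the output cannot point along a direction known to only a few data points unless it also has a comparable component outside the span of the data.

\begin{lemma}\label{lem:blocks}
Let $1\le L<d-k$, $q>0$ and $\sin^2\varphi=(1+Lq^2)\sin^2\theta$. Consider a measurable family of data sets indexed by orthonormal frames $(y,w_1,\dots,w_L)$ in $H$. Assume that for each $l$, the points outside a fixed set of at most $t+1$ positions do not depend on $w_l$. Assume also that $\Delta_k\ge\Delta$, and that $V_k(A)$ is spanned by $H^\perp$ and
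\[
u=y\cos\varphi+\bar w\sin\varphi,\qquad \bar w=L^{-1/2}(w_1+\dots+w_L).
\]
If an $\eps$-differentially private algorithm is $(\rho,\eta)$-close at gap $\Delta$, then
\[
\eps(t+1)+\log(2L)\ge\frac{d-k-L}2\log(1+q^2).
\]
\end{lemma}

\begin{proof}
Put $p=(d-k-L)/2$. If the conclusion fails, then $Le^{\eps(t+1)}(1+q_0^2)^{-p}<1/2$ for some $q_0\in(0,q)$. Draw the frame uniformly at random. Let $\sigma$ be the distance from $\hat v$ to the span of the frame, and let $B_l$ be the event that $|\ip{\hat v}{w_l}|>q_0\sigma$.

Suppose first that we set the positions associated with $w_l$ to zero before running the algorithm. Given $\hat v$ and the other frame vectors, $w_l$ is then uniform on the unit sphere of a space of dimension $2p+1$. The event $B_l$ says that $\hat v$ has a nonzero projection onto this space, and that the squared sine of the angle between this projection and $w_l$ is below $1/(1+q_0^2)$. The squared sine has the $\mathrm{Beta}(p,1/2)$ law. Its density is $px^{p-1}$ times an increasing function, so its distribution function is at most $x^p$. Hence $B_l$ has probability at most $(1+q_0^2)^{-p}$.

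For each fixed frame, restoring the points multiplies the probability of $B_l$ by at most $e^{\eps(t+1)}$. So on the true data $\Pr(\bigcup_lB_l)<1/2$. Since $\eta\le1/2$, there is an outcome in which no $B_l$ occurs and $|\ip{\hat v}u|\ge\rho$. In this outcome $\ip{\hat v}{\bar w}^2\le Lq_0^2\sigma^2$, so
\[
1\ge\ip{\hat v}y^2+\ip{\hat v}{\bar w}^2+\sigma^2\ge\ip{\hat v}y^2+\frac{1+Lq_0^2}{Lq_0^2}\ip{\hat v}{\bar w}^2 .
\]
The Cauchy--Schwarz inequality now gives the contradiction
\[
\ip{\hat v}u^2\le\cos^2\varphi+\frac{Lq_0^2}{1+Lq_0^2}\sin^2\varphi=1-\frac{\sin^2\varphi}{1+Lq_0^2}<\rho^2 .\qedhere
\]
\end{proof}

A \emph{block} of weight $t$ along a unit vector $z$ consists of $\lceil t\rceil$ copies of $\sqrt{t/\lceil t\rceil}\,z$, and is empty if $t=0$. It contributes $tzz^T$ to $M$. We build data sets from blocks and fill the unused positions with zeros.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
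For (a), take blocks of weight $G$ along $w_1$ and along each vector of an orthonormal basis of $H^\perp$. They fit because $G\le n/(2k)\le\lfloor n/k\rfloor$. Apply Lemma~\ref{lem:blocks} with $L=1$, $\varphi=\pi/2$ and $t=G$.

For (b) and (c), take a block of weight $3G/2$ along each basis vector of $H^\perp$, a block of weight $t_0$ along $y$, and a block of weight $t$ along $(y+w_l)/\sqrt2$ for each $l\le L$. We will have $t_0+Lt\le3G/2$. The eigenvalues of $M$ on $H$ are then at most $3G/2$, and the number of points used is at most $\frac32kG+k+L\le n$. In the basis $(y,\bar w)$, the matrix $M$ acts as
\[
\begin{pmatrix}t_0+Lt/2&\sqrt L\,t/2\\ \sqrt L\,t/2&t/2\end{pmatrix}.
\]
It acts as $t/2$ on the other $L-1$ dimensions of the span of the $w_l$, and as $0$ on the rest of $H$.

For (b), let $L=1$, $t=G\sin2\varphi$ and $t_0=G\cos2\varphi$, so that $t_0+t\le\sqrt2\,G$. The two eigenvalues of the displayed matrix differ by $G$, and its top eigenvector is $(\cos\varphi,\sin\varphi)$. Apply Lemma~\ref{lem:blocks}.

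For (c), let $t=2G\tan\varphi/\sqrt L$ and $t_0=G(1-\tan^2\varphi)-(L-1)t/2$. Since $\sqrt L\tan\varphi\le1/4$, we have $Lt\le G/2$ and $0\le t_0\le G$. The displayed matrix equals
\[
\frac t2I+G\begin{pmatrix}1-\tan^2\varphi&\tan\varphi\\ \tan\varphi&0\end{pmatrix}.
\]
Its eigenvalues are $t/2+G$ and $t/2-G\tan^2\varphi$, and its top eigenvector is $(\cos\varphi,\sin\varphi)$. So the gap of $M$ is at least $G$, and Lemma~\ref{lem:blocks} applies again.
\end{proof}

\section{Analysis of oblivious algorithms}

An oblivious algorithm cannot tell apart two data sets with the same second moment matrix. We may therefore move between such data sets at no privacy cost, and this creates short paths between inputs that have few nonzero points in common.

For a line in $H$ spanned by a unit vector $u$, let $\nu_u$ be the law of $\hat v$ on a data set with $M=G(\Pi_{H^\perp}+uu^T)$, where $\Pi_{H^\perp}$ projects onto $H^\perp$. Such a data set has $\Delta_k=\Delta$.

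\begin{lemma}\label{lem:path}
Under the hypotheses of Theorem~\ref{thm:obl}, $\nu_u\le e^{\eps(G\angle(u,u')+2)}\nu_{u'}$ for all lines $u,u'$ in $H$.
\end{lemma}

\begin{proof}
Let $\alpha=\angle(u,u')>0$ and $r=\lceil G\sin\alpha\rceil$. The nonzero eigenvalues of $G(u'u'^T-uu^T)$ are $\pm G\sin\alpha$. So this matrix equals $r(aa^T-bb^T)$ for some vectors $a,b\in H$ of norm at most $1$. For $0\le j\le r$ put $M_j=Guu^T+j(aa^T-bb^T)$. This is a convex combination of $Guu^T$ and $Gu'u'^T$, so two blocks of total weight $G$ realize it.

Let $\D_j(z)$ consist of these two blocks, blocks of weight $G$ along a basis of $H^\perp$, and one further point $z$. This takes at most $kG+k+2\le n$ positions. The data sets $\D_j(a)$ and $\D_{j+1}(b)$ have the same second moment matrix, and hence the same output law. In the chain
\[
\D_0(0),\ \D_0(a),\ \D_1(b),\ \D_1(a),\ \D_2(b),\ \dots,\ \D_r(b),\ \D_r(0),
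\]
each of the other $r+1$ steps changes one point. Since $r+1\le G\alpha+2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Take $\delta>0$ with $\theta+h+\delta<\pi/2$, and fix a finite $\delta$-net of the lines in $H$. Let $\nu$ be the sum of the laws attached to the net points. For any line $u$, let $f_u$ be the density, with respect to $\nu$, of the law attached to the nearest net point. There are finitely many such densities, so by Lemma~\ref{lem:path} we can choose versions with
\[
f_u(v)\le e^{\eps(G(h+2\delta)+2)}f_{u'}(v)\qquad\text{for all $v$, whenever }\angle(u,u')\le h .
\]
Let $P(\alpha)=\iint_{\angle(u,v)\le\alpha}f_u(v)\,du\,d\nu(v)$, where $du$ is the uniform probability measure on lines in $H$. Then $P\le1$, and the utility guarantee gives $P(\theta+\delta)\ge1/2$.

Fix $v$. In polar coordinates about $v$, the measure $du$ has radial density proportional to $\sin^{d-k-1}\alpha$ on $[0,\pi/2]$. Consider the map that moves a line at angle $\alpha\in(0,\theta+\delta]$ radially outward by $h$. It is injective, and its Jacobian $(\sin(\alpha+h)/\sin\alpha)^{d-k-1}$ decreases in $\alpha$. Changing variables and then integrating over $v$ gives
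\[
1\ge P(\theta+\delta+h)\ge\frac12\,e^{-\eps(G(h+2\delta)+2)}\left(\frac{\sin(\theta+\delta+h)}{\sin(\theta+\delta)}\right)^{d-k-1}.
\]
Let $\delta\to0$, and use $\log\sin(\theta+h)-\log\sin\theta\ge h\cot(\theta+h)$.
\end{proof}

\section{Comparison of the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eps-\log\eps\ge\eps/2$, condition \eqref{eq:regular} implies $k=o(d)$ and $1+\eps=o(\rho^2d)$.

\emph{Upper bounds.} Fix $\zeta$ and let $n=\lceil(1+15\zeta)d\Psi(\omega)/(\eps\Delta)\rceil$. Lemma~\ref{lem:psi}(b) gives $\rho^2/5\le\Psi(\omega)\le1/(1-\rho)$. By the first inequality, $n\Delta\to\infty$, so $n\ge k$ and the rounding is negligible. By the second inequality and \eqref{eq:regular}, condition \eqref{eq:dim} holds for large $d$. Theorems~\ref{thm:priv} and~\ref{thm:upper} then give $n^*\le n$. As $\zeta$ is arbitrary, this proves the upper bound in (c). The upper bounds in (a) and (b) follow from Lemma~\ref{lem:psi}(c) and (d).

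\emph{Lower bounds.} Let $n$ be $n^*$ or $n^{\mathrm{obl}}$. Since $\log(1/\sin\theta)\ge\rho^2/2$, Theorem~\ref{thm:lower}(a) gives
\begin{equation}\label{eq:pack}
\eps n\Delta\ge(1-o(1))\,d\log(1/\sin\theta).
\end{equation}
This proves (a), and it proves (c) when $\omega^2\le125$. It also shows that $n/k\ge2n\Delta\to\infty$. So for fixed $L$ and large $d$, the conditions on $n$ in Theorems~\ref{thm:lower} and~\ref{thm:obl} hold.

Suppose that $\omega^2\ge125$, and recall that $\omega\le1/\sin\theta$. Uniformly over $\varphi$ with $\omega\sin\varphi\ge e$, we have
\[
\eps n\Delta\,\psi(\varphi)\ge(1-o(1))\,d\log(\omega\sin\varphi).
\]
This follows from Theorem~\ref{thm:lower}(b) if $\varphi\le\pi/4$, and from \eqref{eq:pack} otherwise. Lemma~\ref{lem:psi}(e) completes the proof of (c).

For (b), fix $L$ and $q$. As $\rho\to1$, the angle $\varphi$ in Theorem~\ref{thm:lower}(c) tends to $0$, and we obtain
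\[
\eps n\Delta\ge(1-o(1))\,\frac{d}{\sin\theta}\cdot\frac{\log(1+q^2)}{4\sqrt{q^2+1/L}} .
\]
The supremum of the last factor over $L$ and $q$ is $\kappa/2$.

For (d), fix $\zeta\in(0,1)$ and choose $h$ with $\cot(\theta+h)=(1-\zeta)\omega$. Then $h\ge\zeta\omega/(1+\omega^2)$, so $h\omega\ge\zeta\rho^2$ and $2\eps+\log2=o(dh\omega)$. Theorem~\ref{thm:obl} gives $\eps n^{\mathrm{obl}}\Delta\ge(1-\zeta-o(1))d\omega$, and $\zeta$ is arbitrary. The second inequality in (d) follows from (c) and $\Psi(\omega)\le\kappa\omega$.
\end{proof}

Table~\ref{tab} evaluates the bounds at several correlations.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
 & $\rho=0.1$ & $\rho=0.5$ & $\rho=0.9$ & $\rho=0.99$\\ \hline\hline
Guarantee \eqref{eq:css} for \ppca & 4.64 & 9.47 & 74.8 & 1199\\ \hline
Lower bound for oblivious algorithms & 0.101 & 0.577 & 2.06 & 7.02\\ \hline
Optimum, attained by \alg & 0.00503 & 0.144 & 0.830 & 1.96
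\end{tabular}
\caption{Sample sizes in units of $d/(\eps\Delta)$ as $d\to\infty$. The first row takes the most favorable case $\lambda_1=\Delta$.}\label{tab}
\end{table}

\section{Conclusion}

In high dimension, the simplest packing bound gives the exact cost of private PCA for every correlation up to $0.996$. At very high accuracy a different obstruction takes over, and the constant becomes $\kappa/2$. In neither regime can the optimum be reached from the second moment matrix alone.

Two questions remain. The first is the exact constant for fixed $\rho\in(0.996,1)$, which we have located only within a factor $e\kappa$. The second is whether a polynomial-time algorithm can reach these thresholds. We made no attempt to optimize \eqref{eq:dim}, and a practical method would also need to work in much smaller dimensions than that condition allows.

\appendix

\section{A volume lemma}\label{app:vol}

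\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Generate $V$ by applying Gram--Schmidt to a $d\times k$ standard Gaussian matrix, and let $S=I-V^TWW^TV$. Then $S$ has the matrix beta law with parameters $(d-k)/2$ and $k/2$ \cite[Theorem 3.3.1]{Muirhead}. That is, its density on $\{0\prec S\prec I\}$ is
\[
c_0\det(S)^p\det(I-S)^{-1/2},\qquad p=\frac{d-2k-1}2\in[0,d/2],
\]
for a constant $c_0$. Let $B_0$ be the Lebesgue measure of $\{0\prec S\prec I\}$, and let $B_1$ be the integral of $\det(I-S)^{-1/2}$ over this set. The matrix beta integral, with $\Gamma_k$ the multivariate gamma function, and the duplication formula give
\[
\frac{B_1}{B_0}=\frac{\Gamma_k(\frac k2)\,\Gamma_k(k+1)}{\Gamma_k(\frac{k+1}2)\,\Gamma_k(k+\frac12)}
=\frac{\Gamma(\frac12)\,\Gamma(k+1)}{\Gamma(\frac{k+1}2)\,\Gamma(\frac k2+1)}=2^k .
\]
So the event in the lemma has probability at most $c_0s^{2kp}e^{dY}2^kB_0$.

On the other hand, $\beta=\Pr(S\preceq s^2I)$. The set $\{(1-1/d)s^2I\prec S\prec s^2I\}$ has Lebesgue measure $(s^2/d)^{k(k+1)/2}B_0$. On it the density is at least $c_0s^{2kp}(1-1/d)^{kd/2}\ge c_0s^{2kp}2^{-k}$. The ratio of the two probabilities is therefore at most $4^k(d/s^2)^{k(k+1)/2}e^{dY}\le(4d/s^2)^{k^2}e^{dY}$.
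\end{proof}

\section{The function $\Psi$}\label{app:psi}

The derivative of $\log(1+q^2)/(2q)$ has the sign of $2(1-1/z)-\log z$, where $z=1+q^2$. This expression vanishes at $z=1$, increases up to $z=2$, and then decreases to $-\infty$. So $\log(1+q^2)/(2q)$ increases up to a unique point $q_*=1.980\ldots$, where it equals $\kappa=0.40237\ldots$, and decreases afterwards.

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
We use throughout that $\sin\varphi\le\psi(\varphi)\le2\sin\varphi$.

(a) This follows from $\log(1+a^2x)\le a^2\log(1+x)$ for $x\ge0$.

(b) The upper bound follows from $\log(1+q^2)\le2\kappa q$. For the lower bound with $\omega\le2$, we have $\sin\theta\ge1/\sqrt5$, and $\varphi=\pi/2$ gives $\Psi(\omega)\ge\frac12\cos^2\theta\ge\cos^2\theta/(5\sin\theta)$. For $\omega\ge2$, the choice $\sin\varphi=2/\omega$ gives $\Psi(\omega)\ge\frac{\log5}8\omega\ge\omega/5\ge\cos^2\theta/(5\sin\theta)$.

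(c) On $[\pi/4,\pi/2]$ the supremum is attained at $\pi/2$ and equals $\frac12\log(1+\omega^2)=\log(1/\sin\theta)$. Writing $b=\sin\varphi$, it remains to show that
\begin{equation}\label{eq:numeric}
\frac{\log(1+\omega^2b^2)}{2b\sqrt{1-b^2}}\le\log(1+\omega^2)\qquad\text{for }0<b\le1/\sqrt2 .
\end{equation}
As a function of $x=\log(1+\omega^2)$, the numerator is $\log(1-b^2+b^2e^x)$. This is convex and vanishes at $x=0$, so its ratio to $x$ is nondecreasing. We may therefore assume that $\omega^2=125$, and then the right side of \eqref{eq:numeric} exceeds $4.83$. We bound the left side on three ranges.
\begin{itemize}
\item For $b\le1/3$ it is at most $3\kappa\omega/\sqrt8<4.78$.
\item For $1/3\le b\le1/2$ we have $\omega b>q_*$, so $\log(1+\omega^2b^2)/(2b)$ is largest at $b=1/3$. The left side is at most $\sqrt3\log(134/9)<4.68$.
\item For $1/2\le b\le1/\sqrt2$ it is at most $(2/\sqrt3)\log63.5<4.80$.
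\end{itemize}
Finally, $\omega^2=125$ corresponds to $\cos\theta=\sqrt{125/126}>0.996$.

(d) The choice $\sin\varphi=q_*/\omega$ gives $\Psi(\omega)\ge\kappa\omega/2$ for large $\omega$. For any $\varphi_0\le\pi/4$,
\begin{equation}\label{eq:small}
\sup_{0<\varphi\le\varphi_0}\frac{\log(1+\omega^2\sin^2\varphi)}{2\psi(\varphi)}\le\frac{\kappa\omega}{2\cos\varphi_0}.
\end{equation}
For fixed $\varphi_0$, the supremum over $\varphi\ge\varphi_0$ is $O(\log\omega)$. Let $\omega\to\infty$ and then $\varphi_0\to0$.

(e) Let $\sin\varphi_0=e/\omega$, so that $\varphi_0<\pi/4$. The right side of \eqref{eq:small} equals $e\kappa\log(\omega\sin\varphi_0)/\psi(\varphi_0)$. For $\varphi\ge\varphi_0$, put $q=\omega\sin\varphi\ge e$. Then
\[
\tfrac12\log(1+q^2)\le\log q+\frac1{2q^2}\le\Big(1+\frac1{2e^2}\Big)\log q\le e\kappa\log q .\qedhere
\]
\end{proof}

\end{document}
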